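\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the relationship between mis\`{e}re {\sc nim} and three-block two-player {\sc goishi hiroi}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Making the last move of a combinatorial game wins under normal play convention and loses under mis\`{e}re play convention. Abuku, Fukui, Katayama, and Suetsugu found a link between the two conventions. When two-player {\sc goishi hiroi} is played on a line with at most three blocks of stones, its winner under normal play is given by the Sprague-Grundy values of two-pile mis\`{e}re {\sc nim}, regarded as {\sc nim} without its terminal position. We give a short proof of their theorem. Taking the last stone of a color while the other color remains is a losing move, and once such moves are forbidden, the game is the disjunctive sum of mis\`{e}re {\sc nim} and one ordinary pile. The same method proves their theorem on these positions under mis\`{e}re play.
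\end{abstract}

\section{Introduction}
A combinatorial game can be played under {\em normal play} convention, where the last move wins, or under {\em mis\`{e}re play} convention, where it loses. A solution under one convention seldom helps with the other. Nevertheless, Abuku, Fukui, Katayama, and Suetsugu \cite{AFKS24} proved that mis\`{e}re {\sc nim} determines the normal play winner of two-player {\sc goishi hiroi} on a line with at most three blocks. They also obtained a similar formula for the mis\`{e}re play winner. For each formula, their proof partitions the positions into two candidate outcome classes and checks the partition case by case.

In this paper, we replace these verifications by a decomposition: after some plainly losing moves are discarded, the two colors are independent games. We need only two standard facts about impartial games, and we prove both below.

\subsection{Impartial games}
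All our rulesets are {\em impartial} (both players have the same moves) and {\em short} (from each position, only finitely many positions can be reached and no play is infinite). A position is an {\em $\mathcal{N}$-position} if the player to move can force a win, and a {\em $\mathcal{P}$-position} otherwise. Terminal positions are $\mathcal{P}$-positions under normal play and $\mathcal{N}$-positions under mis\`{e}re play. Under both conventions, a non-terminal position is a $\mathcal{P}$-position exactly when it has no {\em $\mathcal{P}$-option}, that is, no move to a $\mathcal{P}$-position.

The first fact is folklore: losing moves may be forbidden.

\begin{lemma}
\label{lem:forbid}
Fix either convention. Let $R$ be a set of non-terminal positions such that every move out of $R$ leads to an $\mathcal{N}$-position. Then each position in $R$ has the same outcome as in the normal play game in which moves out of $R$ are forbidden.
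\end{lemma}
\begin{proof}
In both games, a position in $R$ is a $\mathcal{P}$-position exactly when it has no $\mathcal{P}$-option in $R$. This recursion determines the outcomes.
\end{proof}

In {\sc nim} \cite{Bou02}, a move takes a positive number of stones from one pile. We write $*n$ for a single pile of $n$ stones. It is a $\mathcal{P}$-position exactly when $n=0$ under normal play, and exactly when $n=1$ under mis\`{e}re play. A move in the {\em disjunctive sum} $H+K$ is a move in just one of $H$ and $K$.

\begin{definition}
For a finite set $S$ of integers, ${\rm mex}(S)$ is the least nonnegative integer outside $S$. The Sprague-Grundy value $\mathcal{G}(H)$ of a position $H$ is the mex of the values of its options.
\end{definition}

The second fact is the most basic part of Sprague-Grundy theory.

\begin{lemma}[Sprague \cite{Spr35}, Grundy \cite{Gru39}]
\label{lem:sg}
Under normal play, $H+*n$ is a $\mathcal{P}$-position exactly when $n=\mathcal{G}(H)$.
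\end{lemma}
\begin{proof}
Let $S$ be the set of values of the options of $H$. By induction, $H+*n$ has no $\mathcal{P}$-option exactly when $n\notin S$ (moves in $H$) and $n\leq{\rm mex}(S)$ (moves in $*n$). Together, these say that $n={\rm mex}(S)$.
\end{proof}

Next, we recall the two functions of \cite{AFKS24}.

\begin{definition}
Put $G_{-1}(x,z)=-1$ when $x+z=0$, and $G^*_{-1}(x,z)=-1$ when $x+z=1$. At all other pairs of nonnegative integers, each of the two functions is given by the recursion
$$
G(x,z)={\rm mex}(\{G(x',z)\mid 0\leq x'<x\}\cup\{G(x,z')\mid 0\leq z'<z\}).
$$
\end{definition}

In particular, $G^*_{-1}(0,0)={\rm mex}(\emptyset)=0$. Table \ref{tab:values} lists the first values.

\begin{table}[htb]
\centering
\begin{tabular}{c|cccccc}
 & 0 & 1 & 2 & 3 & 4 & 5 \\ \hline
0 & $-1$ & 0 & 1 & 2 & 3 & 4 \\
1 & 0 & 1 & 2 & 3 & 4 & 5 \\
2 & 1 & 2 & 0 & 4 & 5 & 3 \\
3 & 2 & 3 & 4 & 0 & 1 & 6 \\
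4 & 3 & 4 & 5 & 1 & 0 & 2 \\
5 & 4 & 5 & 3 & 6 & 2 & 0
\end{tabular}
\qquad
\begin{tabular}{c|cccccc}
 & 0 & 1 & 2 & 3 & 4 & 5 \\ \hline
0 & 0 & $-1$ & 1 & 2 & 3 & 4 \\
1 & $-1$ & 0 & 2 & 1 & 4 & 3 \\
2 & 1 & 2 & 0 & 3 & 5 & 6 \\
3 & 2 & 1 & 3 & 0 & 6 & 5 \\
4 & 3 & 4 & 5 & 6 & 0 & 1 \\
5 & 4 & 3 & 6 & 5 & 1 & 0
\end{tabular}
\caption{$G_{-1}(x,z)$ (left) and $G^*_{-1}(x,z)$ (right) for $x,z\leq 5$}
\label{tab:values}
\end{table}

For $e\in\{0,1\}$ and $x+z\neq e$, let $H_e(x,z)$ be the position $(x,z)$ of two-pile {\sc nim} in which it is forbidden to leave exactly $e$ stones in total. Since mex ignores $-1$, the definitions give
$$
\mathcal{G}(H_0(x,z))=G_{-1}(x,z)
\quad\text{and}\quad
\mathcal{G}(H_1(x,z))=G^*_{-1}(x,z).
$$
The ruleset $H_0$, where nobody may take the last stone, is mis\`{e}re {\sc nim} written as a normal play game. Its Sprague-Grundy function was considered earlier by Irie \cite{Iri18}.

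\subsection{Two-player {\sc goishi hiroi} on a line}
{\sc Goishi hiroi} is an old Japanese solitaire in which one walks along the lines of a board and collects the stones that one meets. Deciding whether an instance can be solved is NP-complete \cite{And07}. In the two-player rules proposed in \cite{AFKS24}, the stones are black and white, and each turn is a walk that collects stones of only one color. When all the stones lie on a line, this means that a move removes one or more consecutive stones of the same color, empty points being skipped.

As in \cite{AFKS24}, we treat the positions with at most three blocks,
$$
(x,y,z)\;=\;
\underbrace{\bullet\cdots\bullet}_{x}\,
\underbrace{\circ\cdots\circ}_{y}\,
\underbrace{\bullet\cdots\bullet}_{z}
\qquad (x,y,z\geq 0).
$$
While $y>0$, a move lowers exactly one of $x$, $y$, and $z$, by any amount. When $y=0$, the black blocks merge, and the position is a single {\sc nim} pile of $x+z$ stones.

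Mizuno, Yoshinaka, and Shinohara \cite{MYS25} studied these positions independently as part of their ruleset StrNim. They showed that, for each fixed $y\geq 1$, the normal play $\mathcal{P}$-positions are eventually periodic.

Note that the idea of forbidding the moves that end a component, and then using ordinary Sprague-Grundy values, is not new. It is how Conway treats mis\`{e}re diminished disjunctive compounds, by means of {\em foreclosed} Grundy numbers \cite[Chapter 14]{Con76}; see also \cite{GS09}. Our contribution is to observe that this idea applies to the two colors of $(x,y,z)$, where it removes the merging rule altogether.

\section{Main results}

We begin with the main theorem of \cite{AFKS24}.

\begin{theorem}[{\cite[Theorem 2]{AFKS24}}]
\label{thm:normal}
Under normal play, the $\mathcal{P}$-positions $(x,y,z)$ of two-player {\sc goishi hiroi} are exactly those with $y=G_{-1}(x,z)+1$.
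\end{theorem}
\begin{proof}
A position with at most one color is a single pile, so it is a $\mathcal{P}$-position exactly when it is empty. This agrees with the formula, because $G_{-1}(x,z)+1$ vanishes exactly when $x+z=0$.

Hence, when both colors are present, a move that takes the last stone of a color leads to an $\mathcal{N}$-position. By Lemma \ref{lem:forbid}, we may forbid these moves. Then one white stone stays forever and the black blocks never merge, so the position is the disjunctive sum
$$
H_0(x,z)+*(y-1).
$$
By Lemma \ref{lem:sg}, it is a $\mathcal{P}$-position exactly when $y-1=G_{-1}(x,z)$.
\end{proof}

Under mis\`{e}re play, the black moves to discard are those that leave exactly one black stone.

\begin{theorem}[{\cite[Theorem 3]{AFKS24}}]
\label{thm:misere}
Under mis\`{e}re play, the $\mathcal{P}$-positions $(x,y,z)$ of two-player {\sc goishi hiroi} are exactly those with $y=G^*_{-1}(x,z)+1$.
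\end{theorem}
\begin{proof}
The single pile $(x,0,z)$ is a $\mathcal{P}$-position exactly when $x+z=1$. So if $x+z=1$ and $y>0$, the player to move wins by taking all the white stones. Both statements agree with the formula, because $G^*_{-1}(x,z)+1$ vanishes exactly when $x+z=1$.

The remaining positions have $y>0$ and $x+z\neq 1$, and they are non-terminal. A move from one of them changes only one of $y$ and $x+z$, so if it makes $y=0$ or $x+z=1$, it leads to an $\mathcal{N}$-position. By Lemma \ref{lem:forbid}, we may forbid these moves and use normal play. The position is then
$$
H_1(x,z)+*(y-1).
$$
By Lemma \ref{lem:sg}, it is a $\mathcal{P}$-position exactly when $y-1=G^*_{-1}(x,z)$.
\end{proof}

\section{Conclusion}
We have reproved both formulas of \cite{AFKS24} for the winner of $(x,y,z)$, for all $x,y,z\geq 0$, by reducing the game to a disjunctive sum. The only step that reasons about the size of a mex is the general three-sentence proof of Lemma \ref{lem:sg}, and the only outcomes of {\sc goishi hiroi} found by hand are those of a single pile and of positions with one black stone.

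The reduction also explains the shape of Theorem \ref{thm:normal}. Mis\`{e}re {\sc nim} appears because, while both colors are present, nobody can afford to take the last black stone. The term $+1$ is the last white stone, which nobody can afford to take either.

The further results of \cite{AFKS24}, on the small values of the two functions and on a symmetry of $G^*_{-1}$, are neither used nor reproved here. Our argument does not give closed formulas for $G_{-1}$ and $G^*_{-1}$.

\begin{thebibliography}{9}

\bibitem{AFKS24}
Abuku, T., Fukui, M., Katayama, S., and Suetsugu, K.: Relationship between mis\`{e}re {\sc nim} and two-player {\sc goishi hiroi}, arXiv:2412.03996 (2024).

\bibitem{And07}
Andersson, D.: HIROIMONO is NP-complete, {\em Fun with Algorithms (FUN 2007)}, Lecture Notes in Computer Science, Vol.~4475, Springer (2007).

\bibitem{Bou02}
Bouton, C. L.: Nim, a game with a complete mathematical theory, {\em Ann. of Math.}, Vol.~3, pp.~35--39 (1902).

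\bibitem{Con76}
Conway, J. H.: {\em On Numbers and Games}, Academic Press (1976).

\bibitem{Gru39}
Grundy, P. M.: Mathematics and games, {\em Eureka}, Vol.~2, pp.~6--8 (1939).

\bibitem{GS09}
Guignard, A. and Sopena, \'{E}.: Compound Node-Kayles on paths, {\em Theoret. Comput. Sci.}, Vol.~410 (2009); arXiv:0806.3033.

\bibitem{Iri18}
Irie, Y.: The Sprague-Grundy functions of saturations of mis\`{e}re Nim, arXiv:1804.08809 (2018).

\bibitem{MYS25}
Mizuno, S., Yoshinaka, R., and Shinohara, A.: StrNim: a variant of Nim played on strings, arXiv:2503.16781 (2025).

\bibitem{Spr35}
Sprague, R. P.: \"{U}ber mathematische Kampfspiele, {\em T\^{o}hoku Math. J.}, Vol.~41, pp.~438--444 (1935--36).

\end{thebibliography}

\end{document}
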